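\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Criterion for Mutual Aiming\\ in Conflict-Controlled Systems with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study conflict-controlled systems described by nonlinear Volterra equations of convolution type. The kernel is H\"older continuous in the integral metric, and its Laplace transform has a power lower bound on the real axis. We determine for which kernels the extremal shift rule, which uses only the current states, keeps every such system close to its guide under the Isaacs condition. For scalar kernels in dimension at least two, and for matrix kernels acting on at least two blocks of coordinates, the necessary and sufficient condition is the divergence of logarithmic integrals of the Denjoy--Carleman type. They involve the defect of positivity of the Laplace transform. In the same setting, this condition is necessary and sufficient for uniqueness of solutions under the one-sided Lipschitz condition, and a power order of accuracy for all data that are H\"older in time is equivalent to exponential decay of the defect. The criterion is computed for fractional order and neutral type systems.

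\medskip\noindent
\textbf{Keywords:} Volterra equation, fractional derivative, control with a guide, extremal shift, frequency condition, uniqueness, logarithmic integral.
\end{abstract}

\section{Introduction}

The subject of this paper is control with a guide for systems with memory. In this method \cite[\S\,8.2]{KS}, a system with unknown disturbances is kept close to a computed model by the extremal shift rule, which aims along the difference of the current states. Gomoyunov \cite{G18} proved that the rule works for equations with the Caputo derivative of an order $\alpha\in(0,1)$, although the current state does not determine the future motion there, and that the model may be a Gr\"unwald--Letnikov approximation. This led to the existence of the value of fractional differential games \cite{G20}; a guide is also used for fractional group pursuit in \cite{PM}. The proof in \cite{G18} depends on an inequality for the Caputo derivative of a squared norm \cite{Al,G17}. Aiming procedures for retarded and neutral type systems were constructed separately \cite{KK,LP}, and the strategies for Volterra games in \cite{G24} use a functional of the whole history. We ask which kernels allow aiming by the current states.

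Let $K$ be a kernel satisfying conditions $(K.1)$ and $(K.2)$ of Sect.~\ref{s2}, and let $\hK$ be its Laplace transform. Put
\begin{equation}\label{beta}
\beta_\lambda(\sigma)=\sup\big\{\lambda\|\hK(p)z\|^2-\Re\big(z^*\hK(p)z\big):\ \Re p\ge\sigma,\ \|z\|=1\big\}.
\end{equation}
Our answer is the condition
\begin{equation}\label{crit}
\int^{\infty}\frac{\ln\beta_\lambda(\sigma)}{\sigma^2}\,d\sigma=-\infty\quad\text{for every }\lambda\ge0,
\end{equation}
where $\ln 0=-\infty$. It has the form of the Denjoy--Carleman criterion of quasi-analyticity (see \cite{Ko}).

The first part of the paper shows that \eqref{crit} is sufficient, both for mutual aiming and for uniqueness of solutions of Volterra equations with a one-sided Lipschitz right-hand side. Kernels of positive type and the use of the Plancherel formula are classical in the theory of such equations \cite{NS,GLS}, and uniqueness under regularity assumptions on the kernel goes back at least to \cite{CN}. The conditions known to us are only sufficient. Under \eqref{crit}, positivity may fail in every right half-plane, so we combine estimates on many vertical lines, in the manner of Osgood's uniqueness theorem.

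The second part shows that \eqref{crit} is necessary if the kernel acts on at least two blocks of coordinates. For a scalar kernel, this means dimension at least two. When \eqref{crit} is violated, aiming fails already for a linear system, with an exact copy as the guide, exact measurements and every sufficiently small constant step. The disturbance transfers the discrepancy from fast unstable modes to slower ones. A single mode is destabilized by a complex linear feedback, as in the theory of stability radii \cite{HP}. The idea of chaining modes is familiar from counterexamples to unique continuation \cite{Pl}.

The criterion has some unexpected consequences. For the equation $\dot x+b\,{}^CD^{\alpha}x=g$ in the plane, $\alpha\in(0,1)$, aiming works for all admissible $g$ exactly when $b\ge0$. For the planar neutral type equation $\frac{d}{dt}\big(x(t)-\sum_kc_kx(t-1/k)\big)=g$ with non-increasing $c_k\in(0,e^{-k}]$, it does so exactly when $\sum_kk^{-2}\ln\ln(1/c_k)=\infty$.

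Sect.~\ref{s2} describes the kernels and their defect of positivity. The basic estimate is obtained in Sect.~\ref{s3}. The system and its guide are introduced in Sect.~\ref{s4}, and the aiming procedure is justified in Sect.~\ref{s5}. In Sect.~\ref{s6}, we construct the destabilizing disturbance. The main results are Theorems~\ref{t4} and~\ref{t5} in Sect.~\ref{s7}. Sects.~\ref{s8} and~\ref{s9} contain examples, and Sect.~\ref{s10} concludes the paper.

\section{Preliminaries}\label{s2}

\subsection{Notations}

Fix $T>0$ and $d,m\in\mathbb N$, and put $n=md$. A vector of $\R^n$ consists of $m$ blocks from $\R^d$, and a $d\times d$ matrix acts on each block separately. Scalar kernels correspond to $d=1$, $m=n$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the essential supremum norm on $[0,T]$, and $B(r)$ for the closed ball of radius $r$ about zero. The space $\CC^d$ is identified with $\R^{2d}$ and has the \emph{real} scalar product $\langle x,y\rangle=\Re(y^*x)$. Functions of time are extended by zero to $t<0$, and
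\[
(K*w)(t)=\int_0^tK(t-\tau)w(\tau)\,d\tau,\qquad \hK(p)=\int_0^\infty e^{-pt}K(t)\,dt.
\]
Positive constants $C$ and $c$ may change from line to line. They depend only on $K$, $T$ and the data fixed in the statement at hand, and never on $\eps,\eta,\delta,\zeta,L,p$.

\subsection{Kernels of Finite Order}

Throughout the paper, $K:[0,\infty)\to\R^{d\times d}$ is measurable and satisfies the following conditions with some $\sigma_0\ge1$, $a\in(0,1]$ and $N>0$:
\begin{itemize}
\item[$(K.1)$] The function $e^{-\sigma_0t}K(t)$ is integrable, and
$\displaystyle\int_0^\infty e^{-\sigma_0t}\|K(t)-K(t-h)\|\,dt\le Ch^a$ for $h\in(0,1]$.
\item[$(K.2)$] $\|\hK(\sigma)z\|\ge c\,\sigma^{-N}\|z\|$ for all real $\sigma\ge\sigma_0$ and $z\in\CC^d$.
\end{itemize}
No sign, symmetry or monotonicity is assumed. Only the values of $K$ on $[0,T]$ enter the equations below.

\begin{proposition}\label{p1}
We have $\|\hK(p)\|\le C|p|^{-a}$ for $\Re p\ge\sigma_0$. Further, let $M>0$ be fixed, $\|w\|_\infty\le M$, $s=K*w$ and $W(t)=\int_0^tw(\tau)\,d\tau$. Then
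\begin{equation}\label{hold}
\|s(t)-s(\tau)\|\le C|t-\tau|^a,\quad t,\tau\le T;\qquad \|s\|_\infty\le C\|W\|_\infty^{a/2}.
\end{equation}
\end{proposition}
\begin{proof}
By $(K.1)$, we have $\|(1-e^{-ph})\hK(p)\|\le Ch^a$. For $h=1/|p|$, the number $|1-e^{-ph}|$ is bounded away from zero, which gives the first assertion. The H\"older estimate is immediate from $(K.1)$. The mean of $s$ over $[t-h,t]$ equals $h^{-1}\big(K*(W-W(\cdot-h))\big)(t)$. Hence $\|s\|_\infty\le C(h^a+\|W\|_\infty/h)$ for $h\in(0,1]$. If $0<\|W\|_\infty\le1$, take $h=\|W\|_\infty^{1/2}$. The other cases are trivial.
\end{proof}

\subsection{Defect of Positivity}

\begin{definition}
For $\lambda\ge0$, the function $\beta_\lambda$ given by \eqref{beta} for $\sigma\ge\sigma_0$ is called the defect of positivity. We also put
\[
\psi_\lambda(L)=\min\{\sigma\ge\sigma_0:\ \beta_\lambda(\sigma)\le e^{-L}\},\qquad L\ge0.
\]
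\end{definition}

The transform $\hK$ is uniformly continuous in $\Re p\ge\sigma_0$ and vanishes at infinity. So $\beta_\lambda$ is continuous, non-negative, non-increasing and tends to zero, while $\psi_\lambda$ is finite and non-decreasing. For $\sigma\ge\sigma_0$, the inequality $\psi_\lambda(L)\le\sigma$ is equivalent to $L\le-\ln\beta_\lambda(\sigma)$. By Fubini's theorem,
\begin{equation}\label{fub}
\int_0^\infty\frac{dL}{\psi_\lambda(L)}=\int_{\sigma_0}^\infty\frac{\max\{0,-\ln\beta_\lambda(\sigma)\}}{\sigma^2}\,d\sigma .
\end{equation}
Thus \eqref{crit} says that the left-hand side of \eqref{fub} is infinite for every $\lambda\ge0$.

The next lemma shows that approximate positivity in a half-plane implies a coercive estimate.

\begin{lemma}\label{l1}
Let $\lambda\ge0$. If $\sigma=\Re p\ge\sigma_0+1$ and $z\in\CC^d$, $\|z\|=1$, then
\begin{equation}\label{gard}
\langle\hK(p)z,z\rangle-\lambda\|\hK(p)z\|^2+\beta_{\lambda+1}(\sigma-1)\ge c\,\sigma^{-2N}|p|^{-2}.
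\end{equation}
\end{lemma}
\begin{proof}
The function $U(p')=\langle\hK(p')z,z\rangle+\beta_{\lambda+1}(\sigma-1)$ is harmonic in the half-plane $\Re p'>\sigma-1$ and satisfies there
\[
U(p')\ge(\lambda+1)\|\hK(p')z\|^2\ge0.
\]
Therefore, the left-hand side of \eqref{gard} is at least $U(p)/(\lambda+1)$, and $U(\sigma)\ge c\,\sigma^{-2N}$ by $(K.2)$. Write $p=\sigma+i\omega$. A conformal map of the half-plane onto the unit disc that sends $\sigma$ to zero sends $p$ to a point of modulus $\varrho=|\omega|/\sqrt{4+\omega^2}$. Since $\sigma\ge2$, Harnack's inequality gives
\[
U(p)\ge\frac{1-\varrho}{1+\varrho}\,U(\sigma)\ge\frac{U(\sigma)}{4+\omega^2}\ge\frac{U(\sigma)}{|p|^2}.\qedhere
\]
\end{proof}

For examples, a geometric form of \eqref{crit} is convenient. Let $Z_\lambda$ be the set of points $p$, $\Re p\ge\sigma_0$, such that $\langle\hK(p)z,z\rangle\le\lambda\|\hK(p)z\|^2$ for some $z\ne0$. Where the symbol $\Phi(p)=\hK(p)^{-1}$ exists, this means that $\langle\Phi(p)z,z\rangle\le\lambda$ for some unit vector $z$. Put
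\[
r_\lambda(\sigma)=\inf\{|p|:\ p\in Z_\lambda,\ \Re p\ge\sigma\}\in[\sigma,\infty].
\]

\begin{proposition}\label{p2}
For fixed $\lambda\ge0$ and all $\sigma\ge\sigma_0+1$,
\begin{equation}\label{br}
\beta_\lambda(\sigma)\le Cr_\lambda(\sigma)^{-a},\qquad \beta_{\lambda+1}(\sigma-1)\ge c\,r_\lambda(\sigma)^{-2N-2}.
\end{equation}
Consequently, \eqref{crit} holds if and only if $\int^\infty\sigma^{-2}\ln r_\lambda(\sigma)\,d\sigma=\infty$ for every $\lambda\ge0$.
\end{proposition}
\begin{proof}
The expression in \eqref{beta} can be positive only at $p\in Z_\lambda$, and it does not exceed $C|p|^{-a}$. This proves the first inequality. For the second one, apply \eqref{gard} at the points of $Z_\lambda$ and use the monotonicity of $\beta_{\lambda+1}$.
\end{proof}

\section{Volterra Equation with a One-Sided Lipschitz Condition}\label{s3}

Consider the equation
\begin{equation}\label{vol}
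x(t)=x_0(t)+\int_0^tK(t-\tau)f(\tau,x(\tau))\,d\tau,\qquad t\in[0,T],\quad x(t)\in\R^n,
\end{equation}
where $x_0$ is continuous and $f$ has the following properties:
\begin{itemize}
\item[$(f.1)$] $f$ is measurable in $t$, continuous in $x$, and $\|f(t,x)\|\le c_f(1+\|x\|)$ for some $c_f>0$.
\item[$(f.2)$] For some $\lambda\ge0$, we have $\langle x-y,f(t,x)-f(t,y)\rangle\le\lambda\|x-y\|^2$ for all $t,x,y$.
\end{itemize}
The estimate below serves both for this equation and for mutual aiming.

\begin{lemma}\label{l2}
For any $\lambda\ge0$ and $M>0$, there exist $q>1$ and $\eps_*\in(0,1)$ with the following property. Let $\eps\in(0,\eps_*]$ and $\eta\in(0,1)$ satisfy
\begin{equation}\label{up}
\int_{q\ln(1/\eps)}^{\ln(1/\eta)}\frac{dL}{\psi_{\lambda+1}(L)}\ge q.
\end{equation}
If $\|w\|_\infty\le M$, $s=K*w$ and
\begin{equation}\label{ineq}
\langle s(t),w(t)\rangle\le\lambda\|s(t)\|^2+\eta\quad\text{for a.e. }t\in[0,T],
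\end{equation}
then $\|s\|_\infty\le\eps$.
\end{lemma}
\begin{proof}
Write $\psi=\psi_{\lambda+1}$ and put
\[
F(t)=\max_{\tau\in[0,t]}\Big\|\int_0^\tau w(\xi)\,d\xi\Big\|,\qquad \kappa=\frac{13}{a},\qquad 
\theta(L)=\frac a{16}\max\Big\{0,\frac{L}{\psi(L)}-\frac1L\Big\}.
\]
We claim that, for all sufficiently large $L$ and $0\le t\le t'\le T$,
\begin{equation}\label{step}
\eta\le e^{-L},\quad F(t)\le e^{-L},\quad t'-t\le\theta(L)\quad\Longrightarrow\quad F(t')\le e^{-L/\kappa}.
\end{equation}
If $\psi(L)\ge L^2$, then $t'=t$ and there is nothing to prove. Otherwise, take $\sigma=\psi(L)+1$. Then
\[
\sigma\le2\psi(L)\le2L^2,\qquad 2\sigma(t'-t)\le aL/4,\qquad \beta_{\lambda+1}(\sigma-1)\le e^{-L}.
\]
Let $w_0$ and $w_1$ be the restrictions of $w$ to $[0,t)$ and $[t,t']$, extended by zero to the half-line. Put $s_1=K*w_1$ and $W_1(\tau)=\int_0^\tau w_1(\xi)\,d\xi$. By \eqref{hold}, we have $\|K*w_0\|_\infty\le Ce^{-aL/2}$. Since $s=K*w_0+s_1$ on $[t,t']$, inequality \eqref{ineq} yields
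\[
\langle s_1,w_1\rangle-\lambda\|s_1\|^2+e^{-L}\|w_1\|^2\le Ce^{-aL/2}\quad\text{a.e. on }[t,t'].
\]
Outside $[t,t']$, the left-hand side is non-positive. The transforms of $s_1$ and $W_1$ are $\hK\widehat w_1$ and $\widehat w_1/p$. Applying the Plancherel formula on the line $\Re p=\sigma$ and Lemma~\ref{l1} to each block, we get
\[
c\,\sigma^{-2N}\int_t^\infty e^{-2\sigma(\tau-t)}\|W_1\|^2d\tau
\le\int_t^\infty e^{-2\sigma(\tau-t)}\big(\langle s_1,w_1\rangle-\lambda\|s_1\|^2+e^{-L}\|w_1\|^2\big)d\tau\le Ce^{-aL/2}.
\]
The function $W_1$ vanishes at $t$ and is Lipschitz with the constant $M$. Hence
\[
\max_{[t,t']}\|W_1\|^3\le3M\int_t^{t'}\|W_1\|^2d\tau\le CL^{4N}e^{-aL/4}.
\]
So $F(t')\le e^{-L}+CL^{4N/3}e^{-aL/12}\le e^{-L/\kappa}$ for large $L$, and \eqref{step} follows.

Now take $q=\kappa\max\{4/a,\,1+16T/a\}$ and $L_j=\kappa^j(4/a)\ln(1/\eps)$, $j\ge0$. Choose $\eps_*$ so small that \eqref{step} applies for $L\ge L_0$ and $\sum_j1/L_j\le1$. Let $J$ be the largest index with $L_J\le\ln(1/\eta)$; by \eqref{up}, $J\ge1$. The monotonicity of $\psi$ gives
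\[
\sum_{j=1}^J\theta(L_j)\ge\frac a{16}\Big(\frac1\kappa\int_{L_1}^{L_{J+1}}\frac{dL}{\psi(L)}-1\Big)\ge T.
\]
Starting from $F(0)=0$, apply \eqref{step} with $L=L_J,L_{J-1},\dots,L_1$ in turn. We obtain $F(T)\le e^{-L_0}$. By \eqref{hold}, $\|s\|_\infty\le C\eps^2$, which is at most $\eps$ if $\eps_*$ is small.
\end{proof}

\begin{theorem}\label{t1}
If \eqref{crit} holds, then equation \eqref{vol} under conditions $(f.1)$, $(f.2)$ has at most one continuous solution.
\end{theorem}
\begin{proof}
The difference $s$ of two solutions has the form $K*w$ with bounded $w$ and satisfies \eqref{ineq} for every $\eta>0$. By \eqref{fub}, for any small $\eps$ there is $\eta$ satisfying \eqref{up}. Hence $s=0$.
\end{proof}

\section{Conflict-Controlled System and its Guide}\label{s4}

We turn to the system
\begin{equation}\label{sys}
x(t)=x_0(t)+\int_0^tK(t-\tau)g(\tau,x(\tau),u(\tau),v(\tau))\,d\tau,\qquad t\in[0,T],\quad x(t)\in\R^n.
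\end{equation}
The function $x_0$ is continuous. Realizations of the control $u$ and of the disturbance $v$ are measurable functions with values in finite-dimensional compact sets $P$ and $Q$. The assumptions on $g$ are those of \cite{G18}:
\begin{itemize}
\item[$(g.1)$] $g$ is jointly continuous.
\item[$(g.2)$] On each ball, $g$ is Lipschitz in $x$, uniformly in $t,u,v$.
\item[$(g.3)$] $\|g(t,x,u,v)\|\le c_g(1+\|x\|)$ for some $c_g>0$.
\item[$(g.4)$] The Isaacs condition holds: for all $t,x,s$,
\[
H(t,x,s):=\min_{u\in P}\max_{v\in Q}\langle s,g(t,x,u,v)\rangle=\max_{v\in Q}\min_{u\in P}\langle s,g(t,x,u,v)\rangle .
\]
\end{itemize}
The guide has controls $\widetilde u(t)\in P$, $\widetilde v(t)\in Q$ and an approximate kernel $\widetilde K$:
\begin{equation}\label{guide}
y(t)=x_0(t)+\int_0^t\widetilde K(t-\tau)g(\tau,y(\tau),\widetilde u(\tau),\widetilde v(\tau))\,d\tau,\qquad \int_0^T\|\widetilde K(t)-K(t)\|\,dt\le\zeta .
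\end{equation}
Conditions $(K.1)$, $(K.2)$ are not imposed on $\widetilde K$. The setting of \cite{G18} corresponds to
\[
K(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad \widetilde K(t)=h^{\alpha-1}\sum_{0\le j\le t/h}(-1)^j\binom{1-\alpha}{j}.
\]

\begin{proposition}\label{p3}
There exist $\zeta_0\in(0,1]$ and $R>0$ such that, for $\zeta\le\zeta_0$ and any realizations, equations \eqref{sys} and \eqref{guide} have unique continuous solutions, and these solutions lie in $B(R)$.
\end{proposition}
\begin{proof}
Choose $\sigma>0$ with $c_g\int_0^Te^{-\sigma t}\|K(t)\|dt\le1/4$ and put $\zeta_0=\min\{1,1/(4c_g)\}$. For a solution of either equation, its norm $X$ with the weight $e^{-\sigma t}$ satisfies $X\le\|x_0\|_\infty+(1+X)/2$. This gives $R$. Composing $g$ with the projection of $x$ onto $B(R)$ preserves $(g.3)$ and makes $g$ globally Lipschitz. The resulting integral operators are contractions in a similar norm with a larger $\sigma$.
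\end{proof}

\section{Mutual Aiming Procedure}\label{s5}

Let $0=\tau_0<\tau_1<\dots<\tau_l=T$ be a partition with steps at most $\delta$. At the time $\tau_k$, a measurement $x_k^*$ with $\|x_k^*-x(\tau_k)\|\le\zeta$ is available. Put $s_k=x_k^*-y(\tau_k)$ and, for $t\in[\tau_k,\tau_{k+1})$, choose
\begin{equation}\label{aim}
u(t)=u_k\in\argmin_{u\in P}\max_{v\in Q}\langle s_k,g(\tau_k,x_k^*,u,v)\rangle,\qquad
\widetilde v(t)=\widetilde v_k\in\argmax_{v\in Q}\min_{u\in P}\langle s_k,g(\tau_k,y(\tau_k),u,v)\rangle .
\end{equation}
The realizations $v$ and $\widetilde u$ are arbitrary. With exact measurements, this is the procedure of \cite{G18}.

\begin{definition}
Procedure \eqref{aim} is stable for system \eqref{sys} if $\|x-y\|_\infty\to0$ as $\delta,\zeta\to0$, uniformly over the kernels $\widetilde K$, partitions, measurements, choices in \eqref{aim} and realizations $v$, $\widetilde u$.
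\end{definition}

Denote by $\varpi(\delta)$ the supremum of $\|x_0(t)-x_0(\tau)\|+\|g(t,x,u,v)-g(\tau,x,u,v)\|$ over $t,\tau\in[0,T]$ with $|t-\tau|\le\delta$, $x\in B(R+1)$, $u\in P$ and $v\in Q$.

\begin{theorem}\label{t2}
If \eqref{crit} holds, then procedure \eqref{aim} is stable for every system \eqref{sys} satisfying $(g.1)$--$(g.4)$.
\end{theorem}
\begin{proof}
Let $\zeta\le\zeta_0$, and let $\lambda$ be a Lipschitz constant of $g$ on $B(R+1)$. Put
\[
w(t)=g(t,x(t),u(t),v(t))-g(t,y(t),\widetilde u(t),\widetilde v(t)),\qquad s=K*w.
\]
Then $\|w\|_\infty\le M=2c_g(1+R)$, and $\|x-y-s\|_\infty\le C\zeta$. For $t\in[\tau_k,\tau_{k+1})$, relations \eqref{aim} and $(g.4)$ give
\[
\big\langle s_k,\,g(\tau_k,x_k^*,u_k,v(t))-g(\tau_k,y(\tau_k),\widetilde u(t),\widetilde v_k)\big\rangle
\le H(\tau_k,x_k^*,s_k)-H(\tau_k,y(\tau_k),s_k)\le\lambda\|s_k\|^2 .
\]
Replacing $\widetilde K$ by $K$ in \eqref{guide} changes the integral by at most $C\zeta$. Therefore, by \eqref{hold},
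\[
\|x(t)-x_k^*\|+\|y(t)-y(\tau_k)\|+\|s(t)-s_k\|\le C(\varpi(\delta)+\delta^a+\zeta).
\]
These estimates imply \eqref{ineq} with
\begin{equation}\label{eta}
\eta=C(\varpi(\delta)+\delta^a+\zeta).
\end{equation}
By Lemma~\ref{l2}, $\|x-y\|_\infty\le\eps+C\zeta$ whenever $\eps\le\eps_*$ and \eqref{up} holds. Under \eqref{crit}, for each such $\eps$, inequality \eqref{up} holds for all small $\delta$ and $\zeta$.
\end{proof}

\section{Destabilizing Disturbance}\label{s6}

In this section, $m\ge2$. The subspace formed by the first two blocks is identified with $\CC^d$, and $K$ acts on it complex-linearly. For $\lambda\ge0$, consider the model system
\begin{equation}\label{model}
g(t,x,u,v)=\lambda x+u+v,\qquad P=Q=\{z\in\CC^d:\|z\|\le1\},\qquad x_0=0.
\end{equation}
It satisfies $(g.1)$--$(g.4)$, and its motions stay in $\CC^d$. Take $\widetilde K=K$, exact measurements and the partition $\tau_k=k\delta$, whose last step may be shorter. Put $s=x-y$ and $w=u+v-\widetilde u-\widetilde v$.

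Choose $\sigma_1\ge\sigma_0$ with $\lambda\int_0^\infty e^{-\sigma_1t}\|K(t)\|dt\le1/2$. The equation $s=K*(\lambda s+w)$ is equivalent to $s=G*w$, where $G=K+\lambda K*K+\cdots$. Here $e^{-\sigma_1t}G(t)$ is integrable and $\widehat G=(I-\lambda\hK)^{-1}\hK$. If $w=w_k$ on $[\tau_k,\tau_{k+1})$, then, for $k\delta\le T$,
\begin{equation}\label{disc}
s_k=s(k\delta)=\sum_{i<k}G_{k-i}w_i,\qquad G_k=\int_{(k-1)\delta}^{k\delta}G(t)\,dt.
\end{equation}

Put $b_k=u_k-\widetilde v_k$. We call $w_k$ \emph{attainable} if $\|w_k-b_k\|\le2$; such a value is produced by $v=-\widetilde u=(w_k-b_k)/2$. Zero is always attainable. If $s_k\ne0$, then \eqref{aim} gives $b_k=-2s_k/\|s_k\|$, and attainability is equivalent to the first of the inequalities
\begin{equation}\label{att}
\|s_k\|\,\|w_k\|^2+4\langle s_k,w_k\rangle\le0,\qquad \|w_k\|\le3\|s_k\|^{1/2}.
\end{equation}

\begin{theorem}\label{t3}
Let $m\ge2$ and $\lambda\ge0$. There exist $q>1$ and $\eps_*\in(0,1)$ with the following property. If $0<\delta\le\eps\le\eps_*$ and
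\begin{equation}\label{low}
\int_{q^{-1}\ln(1/\eps)}^{\ln(1/\delta)}\frac{dL}{\psi_\lambda(L)}\le\frac1q,
\end{equation}
then, in the model system \eqref{model}, however the choices in \eqref{aim} are made, there are realizations $v$, $\widetilde u$ for which $\|x-y\|_\infty\ge\eps$. They are constant on each step, and \eqref{att} holds for $k\ge1$.
\end{theorem}
\begin{proof}
Put $A=4/a$, $\eps_j=\eps^{2^j}$ and $L_j=A^{-1}\ln(1/\eps_j)$ for $j\ge0$. Let $J$ be the largest index with $\delta\le\eps_j$. We shall take $q\ge2A$. Then \eqref{low} implies
\begin{equation}\label{sum}
\sum_{j=0}^J\frac{L_j}{\psi_\lambda(L_j)}\le2\int_{L_0/2}^{L_J}\frac{dL}{\psi_\lambda(L)}\le\frac2q .
\end{equation}
Below, $\eps_*$ is small enough, so that all $L_j$ are large. In particular, $\psi_\lambda(L_j)\ge L_j\ge4\sigma_1$ for $j\le J$. The disturbance is built in stages. A stage of level $j$ raises $\|s_k\|$ to at least $\eps_j$.

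\emph{Step 1. The feedback of level $j\le J$.} By the definition of $\psi_\lambda$, there are a point $p$ with $\sigma:=\Re p\ge\psi_\lambda(L_j)/2\ge2\sigma_1$ and a unit vector $z$ such that
\[
\langle\hK(p)z,z\rangle-\lambda\|\hK(p)z\|^2<-e^{-L_j}.
\]
By Proposition~\ref{p1}, $|p|\le Ce^{L_j/a}$. For $z_1=z-\lambda\hK(p)z$, we have $\widehat G(p)z_1=\hK(p)z$, so that $\langle\widehat G(p)z_1,z_1\rangle<-e^{-L_j}$. The matrix $S=\sum_{k\ge1}G_ke^{-pk\delta}$ satisfies
\[
\|S-\widehat G(p)\|\le C|p|\delta\le Ce^{-3L_j}.
\]
Hence the vector $z_2=Sz_1$ satisfies $\langle z_2,z_1\rangle\le-e^{-L_j}/2$. Since $\|z_1\|,\|z_2\|\le C$, we also get $\|z_2\|\ge ce^{-L_j}$. Define
\[
\gamma=\frac{z_2^*z_1}{\|z_2\|^2},\qquad z_3=z_1-\gamma z_2,\qquad 
D=\gamma I+\frac{z_3z_2^*-z_2z_3^*}{\|z_2\|^2}.
\]
Then $Dz_2=z_1$, $\|D\|\le Ce^{L_j}$ and $\Re\gamma\le-ce^{-L_j}$. The second term of $D$ is skew-Hermitian and $A\ge4$, so
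\begin{equation}\label{D}
\langle D\xi,\xi\rangle=\Re\gamma\,\|\xi\|^2,\quad \xi\in\CC^d;\qquad \|D\|^2\eps_j\le\min\{1,-\Re\gamma\}.
\end{equation}
As $(I-DS)z_1=0$, there is a unit vector $\chi$ with $\chi^*(I-DS)=0$.

\emph{Step 2. Definition of a stage.} The first stage has level $J$ and starts at the index $k_0=0$. Any later stage of level $j$ starts at an index $k_0$ with $\eps_j^2\le\|s_{k_0}\|<\eps_j$. Choose a unit vector $\xi_0$ with $b_{k_0}=\|b_{k_0}\|\xi_0$, and put
\[
f^\pm=\eps_j(\xi_0\pm\chi/2),\qquad \ell=\eps_j^{3/a},\qquad \nu=\lceil\ell/\delta\rceil .
\]
Continue the realized history in two ways, by the sum in \eqref{disc} and the formulas
\[
w_k^\pm=Ds_k^\pm+f^\pm\quad(k_0\le k<k_0+\nu),\qquad w_k^\pm=Ds_k^\pm\quad(k\ge k_0+\nu).
\]
For now, both sequences are defined for all $k\ge k_0$, without regard to attainability or to the horizon. Let $k_1>k_0$ be the first index at which one of $\|s_k^+\|$, $\|s_k^-\|$ is at least $\eps_j$. We use this continuation for $k_0\le k<k_1$. If $\|s_{k_1}\|\ge\eps$, we put $w_k=0$ from then on. Otherwise, a stage of a smaller level starts at $k_1$.

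\emph{Step 3. Duration of a stage.} Let $r\ge\nu$ be an integer such that $\|s_k^\pm\|<\eps_j$ for $k_0\le k<k_0+r$. The differences $\bar s_i=s^+_{k_0+i}-s^-_{k_0+i}$ and $\bar w_i=w^+_{k_0+i}-w^-_{k_0+i}$ satisfy
\[
\bar s_k=\sum_{0\le i<k}G_{k-i}\bar w_i,\qquad \bar w_i=D\bar s_i+\eps_j\chi\quad(i<\nu),\qquad \bar w_i=D\bar s_i\quad(i\ge\nu).
\]
The earlier history has cancelled out. By \eqref{D}, $\|\bar w_i\|\le3$ for $i<r$. Put
\[
\Omega=\sum_{i<r}\bar w_ie^{-pi\delta},\qquad E=\sum_{k\ge r}e^{-pk\delta}\sum_{i<r}G_{k-i}\bar w_i .
\]
Then $\sum_{k<r}\bar s_ke^{-pk\delta}=S\Omega-E$, and therefore
\[
(I-DS)\Omega=-DE+\eps_j\chi\sum_{k<\nu}e^{-pk\delta}.
\]
Multiplying by $\chi^*$, we find
\begin{equation}\label{key}
\eps_j\Big|\sum_{k<\nu}e^{-pk\delta}\Big|\le\|D\|\,\|E\| .
\end{equation}
For $k<\nu$, we have $|e^{-pk\delta}-1|\le|p|\ell\le1/2$. So the left-hand side of \eqref{key} is at least $\eps_j\ell/(2\delta)$. The inner sum in $E$ is bounded by $3\int_0^{k\delta}\|G(t)\|dt\le Ce^{\sigma_1k\delta}$. Since $\sigma\ge2\sigma_1$, it follows that $\delta\|E\|\le Ce^{-\sigma r\delta/2}$. Thus
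\[
\eps_j^{1+3/a}\le Ce^{L_j-\sigma r\delta/2},\qquad\text{whence}\qquad r\delta\le CL_j/\sigma .
\]
For $r<\nu$, the last estimate also holds, since $r\delta<\ell\le1/\sigma$. Consequently, $k_1$ exists and
\[
(k_1-k_0)\delta\le C_1L_j/\psi_\lambda(L_j),
\]
where $C_1$ does not depend on $q$. Take $q=\max\{2A,2C_1/T\}$. Each level occurs at most once, so, by \eqref{sum}, the inequality $\|s_k\|\ge\eps$ is reached at a time $k\delta\le T$.

\emph{Step 4. Attainability.} We argue by induction on $k$. In the first stage, $\delta>\eps_J^2\ge\ell$, so $\nu=1$. Since $s_0=0$ and $\|b_0\|\le2$,
\[
\|w_0-b_0\|^2=\|f^\pm-b_0\|^2\le\|b_0\|^2-\eps_J\|b_0\|+9\eps_J^2/4\le4 .
\]
Let $k\ge1$ belong to a stage of level $j$, so that $\|s_k\|<\eps_j$. By \eqref{D},
\begin{equation}\label{a1}
\|s_k\|\,\|Ds_k\|^2\le-\langle s_k,Ds_k\rangle,\qquad \|Ds_k\|\le\|s_k\|^{1/2}.
\end{equation}
If $k\ge k_0+\nu$, this gives \eqref{att} and attainability; note that $w_k=0$ when $s_k=0$.

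If $k<k_0+\nu$, the stage is not the first one. Hence $\|s_{k_0}\|\ge\eps_j^2$ and $\xi_0=-s_{k_0}/\|s_{k_0}\|$. All preceding values of $w$ are attainable and so have norm at most $4$. Applying \eqref{hold} to $s=K*(\lambda s+w)$, we get
\[
\|s_k-s_{k_0}\|\le C\ell^a=C\eps_j^3\le\|s_{k_0}\|/8 .
\]
Therefore $\langle s_k,\xi_0\rangle\le-3\|s_k\|/4$ and $\langle s_k,f^\pm\rangle\le-\eps_j\|s_k\|/4$. Since $\|f^\pm\|\le3\eps_j/2$ and $\eps_j\le1/9$, it follows that
\begin{equation}\label{a2}
\|s_k\|\,\|f^\pm\|^2\le-\langle s_k,f^\pm\rangle,\qquad \|f^\pm\|\le2\|s_k\|^{1/2}.
\end{equation}
Finally, $\|w_k\|^2\le2\|Ds_k\|^2+2\|f^\pm\|^2$, so \eqref{a1} and \eqref{a2} imply \eqref{att}.
\end{proof}

\section{Criterion of Stability}\label{s7}

\begin{theorem}\label{t4}
Let $K$ satisfy $(K.1)$, $(K.2)$, and let $m\ge2$. The following statements are equivalent:
\begin{itemize}
\item[\rm(a)] Procedure \eqref{aim} is stable for every system \eqref{sys} satisfying $(g.1)$--$(g.4)$.
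\item[\rm(b)] Every equation \eqref{vol} satisfying $(f.1)$, $(f.2)$ has at most one continuous solution.
\item[\rm(c)] Condition \eqref{crit} holds.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorems~\ref{t1} and~\ref{t2}, (c) implies (a) and (b). Suppose that (c) fails, so that \eqref{fub} is finite for some $\lambda$. Then there is $\eps\in(0,\eps_*]$ such that \eqref{low} holds for all $\delta\le\eps$. By Theorem~\ref{t3}, (a) fails.

Let $w^\delta$ and $s^\delta=K*(\lambda s^\delta+w^\delta)$ be the functions constructed in that theorem. They are uniformly bounded, and the $s^\delta$ are equicontinuous. Along a sequence $\delta\to0$, the functions $w^\delta$ converge weakly in $L^2$ to some $w$, and $s^\delta$ converge uniformly to some $s$. Then $s=K*(\lambda s+w)$ and $\|s\|_\infty\ge\eps$. Both inequalities \eqref{att} are convex in $w_k$. Integrating them over measurable sets and using weak lower semicontinuity, we obtain
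\[
\|s(t)\|\,\|w(t)\|^2+4\langle s(t),w(t)\rangle\le0,\qquad \|w(t)\|\le3\|s(t)\|^{1/2}
\]
almost everywhere. Put $w=0$ on the exceptional set. Then $\langle s(t),w(t)\rangle<0$ whenever $w(t)\ne0$. Let $\vartheta(\xi)=\min\{1,\max\{0,\xi\}\}$, and define
\[
f(t,x)=\lambda x+\vartheta\Big(\frac{\langle x,w(t)\rangle}{\langle s(t),w(t)\rangle}\Big)w(t),
\]
where the last term is zero if $w(t)=0$. Condition $(f.1)$ is clear. Condition $(f.2)$ holds because $\vartheta$ is non-decreasing and the denominator is negative. We have $f(t,0)=0$ and $f(t,s(t))=\lambda s(t)+w(t)$. So both $0$ and $s$ solve \eqref{vol} with $x_0=0$, and (b) fails.
\end{proof}

Relations \eqref{up} and \eqref{low} bound the accuracy of aiming from both sides by integrals of the same form. This also gives a criterion for a power order of accuracy. We say that a system has H\"older data if $\varpi(\delta)=O(\delta^\mu)$ for some $\mu>0$.

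\begin{theorem}\label{t5}
Let $K$ satisfy $(K.1)$, $(K.2)$, and let $m\ge2$. The following statements are equivalent:
\begin{itemize}
\item[\rm(a)] For every system \eqref{sys} with H\"older data satisfying $(g.1)$--$(g.4)$, there are $C,\gamma>0$ such that procedure \eqref{aim} ensures $\|x-y\|_\infty\le C(\delta+\zeta)^\gamma$ for all small $\delta$ and $\zeta$.
\item[\rm(b)] $\limsup_{\sigma\to\infty}\sigma^{-1}\ln\beta_\lambda(\sigma)<0$ for every $\lambda\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
Statement (b) means that $\psi_\lambda(L)=O(L)$ for every $\lambda$. If $\psi_{\lambda+1}(L)\le CL$ for large $L$, then \eqref{up} holds for small $\eta$ with $\ln(1/\eps)=q^{-1}e^{-Cq}\ln(1/\eta)$. Together with \eqref{eta}, this gives (a).

Conversely, let $\psi_\lambda(L_i)/L_i\to\infty$ for some $\lambda$ and a sequence $L_i\to\infty$. With $q$ from Theorem~\ref{t3}, put $\eps=e^{-qL_i}$ and $\delta=e^{-\psi_\lambda(L_i)/q}$. For large $i$, we have $\delta\le\eps\le\eps_*$, and \eqref{low} holds by monotonicity. So the error in the model system reaches $\eps$, while $\ln\eps/\ln\delta\to0$. This contradicts (a).
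\end{proof}

\begin{remark}
Condition \eqref{crit} does not involve $T$. Hence, if two kernels satisfying $(K.1)$, $(K.2)$ coincide near zero, the statements of Theorem~\ref{t4} hold for both or for neither, on every horizon.
\end{remark}

\begin{remark}
Theorem~\ref{t3} does not use $(K.2)$, but Theorem~\ref{t2} is false without it. Let $d=1$ and let $K$ be the indicator of $[h,\infty)$, $0<h<T$. Then $\beta_\lambda(\sigma)\le Ce^{-\sigma h}$, so \eqref{crit} holds. In system \eqref{model} with $\lambda=0$, we have $s=0$ on $[0,h]$, and \eqref{aim} allows $u_k=\widetilde v_k$ there. A constant $w\ne0$ on $[0,h]$ then produces a discrepancy that does not depend on $\delta$.
\end{remark}

\section{Example 1}\label{s8}

Let $m\ge2$. We apply Proposition~\ref{p2} to three fractional order systems. Condition \eqref{crit} holds if $\Re p$ is bounded on each $Z_\lambda$, and it fails if some $r_\lambda(\sigma)$ grows at most polynomially.

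\emph{The system ${}^CD^\alpha x=g$, $\alpha>0$.} Here $d=1$, $K(t)=t^{\alpha-1}/\Gamma(\alpha)$ and $\Phi(p)=p^\alpha$. Conditions $(K.1)$, $(K.2)$ hold with $a=\min\{\alpha,1\}$, $N=\alpha$. If $\alpha\le1$, then $\Re p^\alpha\ge(\Re p)^\alpha$. If $\alpha>1$, then $\Re p^\alpha=0$ on the ray $\arg p=\pi/(2\alpha)$, so $r_0(\sigma)\le C\sigma$. Thus \eqref{crit} holds if and only if $\alpha\le1$. In particular, the procedure of \cite{G18} does not extend to any order greater than one.

\emph{The system $\dot x+b\,{}^CD^\alpha x=g$, $\alpha\in(0,1)$, $b\in\R$.} Here $\Phi(p)=p+bp^\alpha$. Expanding $(1+bp^{\alpha-1})^{-1}$ in a geometric series shows that $K(0)=1$ and $e^{-\sigma_0t}\dot K(t)$ is integrable for large $\sigma_0$. So $(K.1)$, $(K.2)$ hold. If $b\ge0$, then $\Re\Phi(p)\ge\Re p$. If $b<0$, then
\[
\Re\Phi(p)\le\Re p-|b|\cos(\alpha\pi/2)|p|^\alpha,
\]
and $r_0(\sigma)\le C\sigma^{1/\alpha}$. Thus \eqref{crit} holds if and only if $b\ge0$. An arbitrarily small lower-order term with the wrong sign destroys the classical procedure.

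\emph{The system $A\,{}^CD^\alpha x=g$, $\alpha\in(0,1)$, with an invertible $A\in\R^{d\times d}$.} Here $\Phi(p)=p^\alpha A$. We claim that \eqref{crit} holds if and only if the numerical range $\{z^*Az:\|z\|=1\}$ lies in the open sector $\{\xi\ne0:|\arg\xi|<(1-\alpha)\pi/2\}$.

If it does, then $\langle\Phi(p)z,z\rangle\ge c|p|^\alpha$ by compactness. Otherwise, by symmetry, the range contains a point $\varrho e^{i\varphi}$ with $\varrho\ge0$ and $(1-\alpha)\pi/2\le\varphi\le\pi$. If $\varrho=0$ or $\varphi>(1-\alpha)\pi/2$, then $Z_0$ contains a ray with $\arg p\in[0,\pi/2)$. In the remaining case, for $\arg p\ge0$,
\[
\Re(\varrho e^{i\varphi}p^\alpha)=\varrho|p|^\alpha\sin\big(\alpha(\pi/2-\arg p)\big)\le\varrho|p|^{\alpha-1}\Re p,
\]
so $r_1(\sigma)\le C\sigma^{1/(1-\alpha)}$. This proves the claim.

For the rotation of the plane through the angle $(1-\alpha)\pi/2$, we have $\beta_0\equiv0$, yet \eqref{crit} fails. So non-negativity of the Hermitian part of $\hK$ is not sufficient for stability.

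\section{Example 2}\label{s9}

In this example, the logarithmic integral itself decides the outcome. Let $d=1$, and consider the neutral type system
\begin{equation}\label{neut}
\frac{d}{dt}\Big(x(t)-\sum_{k=1}^\infty c_kx(t-1/k)\Big)=g(t,x(t),u(t),v(t)),\qquad x(t)=0\ \text{ for }t\le0,
\end{equation}
where the sequence $c_k\in(0,e^{-k}]$ is non-increasing. Let $\mu$ be the measure with masses $c_k$ at the points $1/k$, and let $\rho=\mu+\mu*\mu+\cdots$. The measure $\rho$ is finite, and \eqref{neut} has the form \eqref{sys} with
\[
K(t)=1+\rho([0,t]),\qquad \Phi(p)=p\Big(1-\sum_kc_ke^{-p/k}\Big).
\]
Conditions $(K.1)$, $(K.2)$ hold with $\sigma_0=a=N=1$.

\begin{proposition}\label{p4}
For this kernel, condition \eqref{crit} is equivalent to
\begin{equation}\label{loglog}
\sum_{k=1}^\infty\frac{\ln\ln(1/c_k)}{k^2}=\infty .
\end{equation}
Statement {\rm(b)} of Theorem~\ref{t5} never holds.
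\end{proposition}
\begin{proof}
Let $L$ be large, and let $\nu(L)$ be the number of indices $k$ with $c_k\ge e^{-L}$. Then $1\le\nu(L)\le L$ and $\nu(L)\to\infty$.

Suppose that $|p|\le e^L$ and $\Re p\ge L\nu(2L)$. For $k\le\nu(2L)$, we have $|e^{-p/k}|\le e^{-L}$. For the other $k$, we have $c_k\le e^{-L-k/2}$. Hence $\Re\Phi(p)\ge\Re p-3>\lambda$. So $r_\lambda(L\nu(2L))\ge e^L$, and \eqref{br} gives
\begin{equation}\label{n1}
\psi_\lambda(L/2)\le L\nu(2L).
\end{equation}

Next, put $j=\nu(L)$, $\sigma=Lj$ and $Y(\omega)=\sum_kc_ke^{-\sigma/k}\sin(\omega/k)$. Note that $c_je^{-\sigma/j}\ge e^{-2L}$ and $|1/k-1/j|\ge1/(j(j+1))$ for $k\ne j$. By termwise integration, the mean of $Y(\omega)(1+\sin(\omega/j))$ over $[e^{3L},2e^{3L}]$ equals $c_je^{-\sigma/j}/2+O(L^2e^{-3L})$. So $Y(\omega)\ge e^{-2L}/8$ at some point of this segment. At that point,
\[
\Re\Phi(\sigma+i\omega)\le2\sigma-\omega Y(\omega)\le2L^2-e^L/8<0 .
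\]
Hence $r_0(\sigma)\le3e^{3L}$, and \eqref{br} gives
\begin{equation}\label{n2}
\psi_1(13L)\ge L\nu(L)-1 .
\end{equation}
In particular, $\psi_1(L)/L\to\infty$, which proves the last assertion.

By \eqref{fub}, \eqref{n1} and \eqref{n2}, condition \eqref{crit} is equivalent to the divergence of
\[
\int_{L_0}^\infty\frac{dL}{L\nu(L)}=\int_{L_0}^\infty\sum_{k>\nu(L)}\frac1{k(k-1)}\,\frac{dL}{L}
=\sum_{k\ge2}\frac{\max\{0,\ \ln\ln(1/c_k)-\ln L_0\}}{k(k-1)},
\]
where $L_0$ is large and fixed. This is \eqref{loglog}.
\end{proof}

Let $n\ge2$. For $c_k=\exp(-e^k)$, aiming is stable for every admissible $g$, although $\beta_0(\sigma)>0$ for all $\sigma$. So positivity in a half-plane is not necessary for stability. For $c_k=\exp(-e^{\sqrt k})$, both stability and uniqueness can fail, although $K-1$ vanishes at zero to infinite order.

The same kernel shows that $m\ge2$ cannot be omitted from Theorem~\ref{t4}. Let $n=1$, $s=K*w$ and $sw\le\lambda s^2$. Then $\dot s=w+\rho*w$. Considering separately the sets where $s\ne0$ and where $s=0$, we find
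\[
\frac{d}{dt}|s|+|w|\le\rho*|w|+2\lambda|s|\quad\text{a.e.}
\]
Choose $h>0$ with $\rho([0,h])\le1$. Integration and Gronwall's lemma give $s=0$ on $[0,h]$, and then $w=\dot s-\mu*\dot s=0$ there. Repeating the argument, we get $s\equiv0$. Thus, for $n=1$, statement (b) of Theorem~\ref{t4} holds whether or not \eqref{loglog} does.

\section{Conclusion}\label{s10}

For kernels satisfying $(K.1)$, $(K.2)$ and acting on at least two blocks, condition \eqref{crit} is necessary and sufficient for mutual aiming by the current states and for uniqueness under the one-sided Lipschitz condition. For one block, it remains sufficient. When it holds, any approximation of the kernel in the integral metric can serve as a guide, so the scheme of \cite{G18} applies without a special inequality for the derivative involved. The negative results concern the extremal shift rule \eqref{aim}; they do not exclude other aiming rules. A characterization for arbitrary nonlinear rules based on the current states, and a criterion for a single block, remain open.

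\begin{thebibliography}{99}

\bibitem{KS} N. N. Krasovskii, A. I. Subbotin, \textit{Game-Theoretical Control Problems}, Springer, New York, 1988.

\bibitem{G18} M. I. Gomoyunov, Approximation of fractional order conflict-controlled systems, arXiv:1805.10838 (2018).

\bibitem{G20} M. I. Gomoyunov, Solution to a zero-sum differential game with fractional dynamics via approximations, \textit{Dyn. Games Appl.} \textbf{10}, 417--443 (2020); arXiv:1902.02951.

\bibitem{PM} N. N. Petrov, A. I. Machtakova, Group pursuit in a problem with fractional derivatives in the class of positional strategies with a guide, \textit{Vestn. Udmurt. Univ. Mat. Mekh. Komp. Nauki} \textbf{32} (1), 94--106 (2022).

\bibitem{Al} A. A. Alikhanov, A priori estimates for solutions of boundary value problems for fractional-order equations, \textit{Differ. Equ.} \textbf{46} (5), 660--666 (2010).

\bibitem{G17} M. I. Gomoyunov, Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems, \textit{Fract. Calc. Appl. Anal.} \textbf{21} (5), 1238--1261 (2018).

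\bibitem{KK} N. N. Krasovskii, A. N. Kotelnikova, Stochastic guide for a time-delay object in a positional differential game, \textit{Proc. Steklov Inst. Math.} \textbf{277}, suppl. 1, 145--151 (2012).

\bibitem{LP} N. Yu. Lukoyanov, A. R. Plaksin, On the approximation of nonlinear conflict-controlled systems of neutral type, \textit{Proc. Steklov Inst. Math.} \textbf{292}, suppl. 1, 182--195 (2016).

\bibitem{G24} M. I. Gomoyunov, Zero-sum games for Volterra integral equations and viscosity solutions of path-dependent Hamilton--Jacobi equations, arXiv:2404.10428 (2024).

\bibitem{Ko} P. Koosis, \textit{The Logarithmic Integral I}, Cambridge University Press, 1988.

\bibitem{NS} J. A. Nohel, D. F. Shea, Frequency domain methods for Volterra equations, \textit{Adv. Math.} \textbf{22}, 278--304 (1976).

\bibitem{GLS} G. Gripenberg, S.-O. Londen, O. Staffans, \textit{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

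\bibitem{CN} M. G. Crandall, J. A. Nohel, An abstract functional differential equation and a related nonlinear Volterra equation, \textit{Israel J. Math.} \textbf{29}, 313--328 (1978).

\bibitem{HP} D. Hinrichsen, A. J. Pritchard, Stability radius for structured perturbations and the algebraic Riccati equation, \textit{Systems Control Lett.} \textbf{8}, 105--113 (1986).

\bibitem{Pl} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, \textit{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.} \textbf{11}, 95--100 (1963).

\end{thebibliography}

\end{document}
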